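# The matrix–vector complexity of mixed precision iterative refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision iterative refinement solves $Ax=b$ by combining a low precision approximation $M$ of $A$ with accurate products with $A$. We ask how many such products are needed. Suppose that $\|A-M\|_2\le\eta$ and that the singular values of $A$ are at least $\sigma_1\le\dots\le\sigma_n$. Let $K=K(\eta,\epsilon)$ be the first $k$ for which $\prod_{j\le k}\eta/\sigma_j<\epsilon$, or $n$ if there is none. By an inequality of Moret and Blechta, preconditioned GMRES in exact arithmetic reaches relative residual $\epsilon$ with $K$ products. Our main result is a converse that holds for every choice of the $\sigma_j$. For some $q=O(K^6)$, and provided that $q\epsilon\le1$, every randomized algorithm that computes freely with $M$ and accesses $A$ through exact products with $A$ and $A^T$ needs at least $\frac12K(\eta/q,q\epsilon)-2$ products in the worst case. Neither the factor $\frac12$ nor a polynomial factor $q$ can be avoided. With a further polynomial loss in $n$, the lower bound holds when $M$ is $A$ rounded to low precision. We also extend the upper bound to the inner solver of five-precision GMRES-based refinement, for as long as its computed basis is well conditioned and its rounding errors are sufficiently small.

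**Key words.** iterative refinement, GMRES, mixed precision, preconditioning, singular values, matrix–vector complexity, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65G50, 65Y20, 68Q17

## 1. Introduction

A mixed precision solver for $Ax=b$ does its expensive work, usually an LU factorization, with a large unit roundoff $u_f$. The product $M$ of the computed factors satisfies $\|A-M\|\le\eta$ with $\eta$ of order $u_f\|A\|$. The missing accuracy is then recovered from products with $A$ computed in higher precision. The approach pays off only if these products are few: for a dense matrix, $n/3$ of them take as many operations as a factorization.

Classical refinement is guaranteed to converge only when $\kappa(A)u_f$ is small. Carson and Higham [5], [6] weakened this restriction by computing the corrections with GMRES preconditioned by $M$. Amestoy, Buttari, Higham, L'Excellent, Mary, and Vieublé [1] introduced GMRES-IR5, which uses precision $u_p$ for the preconditioned products and $u_g$ for the rest of GMRES. Their condition for convergence of the forward error is that $(u_g+u_p\kappa(A))(1+\kappa(A)^2u_f^2)$ be sufficiently small.

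These analyses allow each GMRES solve to take up to $n$ steps, and the cost model of [1, sec. 5] leaves the iteration counts as unknown parameters. In experiments the counts depend strongly on how the singular values are distributed [6]; see also [11]. This leaves two questions. How many accurate products does refinement need when $\kappa(A)u_f>1$? Could a different method, using deflation, blocks, transposes, or randomization, get much more out of the same factorization?

We answer both in terms of one quantity. Let $\sigma_1\le\dots\le\sigma_n$ be lower bounds on the singular values of $A$, and define

$$K(\eta,\epsilon)=\min\Big(\Big\{k\le n:\ \prod_{j=1}^k\frac{\eta}{\sigma_j}<\epsilon\Big\}\cup\{n\}\Big).\tag{1.1}$$

Let $T(\eta,\epsilon)$ be the worst-case number of exact products with $A$ or $A^T$ that the best randomized algorithm needs to reach relative residual $\epsilon$, when all other computation is free. Lemma 3.1 and Theorem 4.1 show that

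$$\tfrac12K(\eta/q,q\epsilon)-2\ \le\ T(\eta,\epsilon)\ \le\ K(\eta,\epsilon),\qquad q=O\big(K(\eta,\epsilon)^6\big),\tag{1.2}$$

whenever $q\epsilon\le1$. The upper bound is achieved by GMRES. The factor $q$ corresponds to $O(\log K)$ bits in the factorization and in the tolerance. Up to these bits and two products, no method is more than twice as fast as GMRES in the worst case, whatever the $\sigma_j$.

For example, let $r$ of the $\sigma_j$ equal $1/\kappa<u_f$, let the others equal $1$, and let $\eta=u_f$. If $n$ is large enough, then

$$K\approx\frac{r\log\kappa+\log(1/\epsilon)}{\log(1/u_f)}.$$

The main content of the lower bound is the product $r\log\kappa$: the digits lost in the $r$ small singular values must be recovered separately, even though there is only one right-hand side.

The upper bound in (1.2) follows from a known inequality, obtained by Blechta [3, Lem. 4.3] from work of Moret [12]. Our contribution on that side is Theorem 3.2, which allows rounding errors and a nonorthogonal basis.

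The closest earlier lower bounds concern algorithms that are given no approximation of $A$. Dereziński, Epperly, and Meyer [10] prove a bound $\Omega(\kappa\log(1/\epsilon))$; see also Shamir [14]. They also prove $\Omega(r+\kappa_r\log(1/\epsilon))$ for matrices with $r$ *large* outlying singular values, where $\kappa_r$ is the condition number of the rest. Chen et al. [8] treat transpose-free methods for normal matrices with spectrum in a given set. These results do not give a cost for each small singular value. For such outliers the classical upper bound of Axelsson and Lindskog [2] contains the term $r\log\kappa$, and Corollary 5.4 shows that this term is necessary when $\kappa$ exceeds a fixed polynomial in $r$.

Our proof borrows two ideas. The use of a Wishart matrix as a hard instance comes from Braverman et al. [4] and Chewi et al. [9]. Simchowitz, El Alaoui, and Recht [15] use a determinant to add up progress in $r$ directions, in a lower bound for computing eigenspaces. We hide a graded Wishart matrix in a Schur complement of $A$, and show that each product uncovers only a limited number of its digits.

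Section 2 defines the model. Sections 3 and 4 contain the upper and lower bounds. Section 5 discusses their sharpness and consequences, and section 6 concludes.

## 2. Preliminaries on the cost of refinement

All matrices are real, $\|\cdot\|$ is the 2-norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Singular values are numbered in *increasing* order, $s_1(A)\le\dots\le s_n(A)$.

Fix a *profile* $0<\sigma_1\le\dots\le\sigma_n$ and numbers $\eta>0$ and $0<\epsilon\le1$. A triple $(A,M,b)$ is *admissible* if

$$\|A-M\|\le\eta,\qquad s_j(A)\ge\sigma_j,\quad j=1,\dots,n.$$

A *refinement algorithm* receives $M$, $b$, and these parameters. It chooses vectors $v$ adaptively, and for each obtains either $Av$ or $A^Tv$ exactly. It has no other access to $A$. Its choices and its output $x$ may be arbitrary Borel functions of the available data and a random seed. In particular, any factorization of $M$ is free.

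We define $T(\eta,\epsilon)$ as the least $k$ such that some algorithm using at most $k$ products achieves $\|b-Ax\|\le\epsilon\|b\|$ with probability at least $2/3$ on every admissible triple.

For a matrix $C$ with $k$ columns, let $\operatorname{vol}(C)=\det(C^TC)^{1/2}$. We use three standard facts.

- $\operatorname{vol}(C)$ is the product of the distances of each column from the span of the earlier ones.
- $\operatorname{vol}(C)$ is at least the modulus of any $k\times k$ minor of $C$.
- If $X$ has at least as many rows as columns and $\operatorname{vol}(C)>0$, then $\operatorname{vol}(XC)/\operatorname{vol}(C)$ lies between the products of the $k$ smallest and the $k$ largest singular values of $X$.

## 3. Iteration bounds for GMRES-based refinement

For an orthonormal basis, the following lemma is [3, Lem. 4.3].

**Lemma 3.1.** *Let $B$ be nonsingular and $BV_k=V_{k+1}H$, where $H$ is $(k+1)\times k$ upper Hessenberg, $V_{k+1}$ has full column rank, and $V_k$ consists of its first $k$ columns. Let $\Pi$ be the product of the $k$ largest singular values of $I-B^{-1}$. Then*

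$$\min_y\|e_1-Hy\|\le\kappa(V_{k+1})\,\Pi.$$

*Proof.* The matrix $H$ has full column rank, and the minimum equals $|\det[e_1,H]|/\operatorname{vol}(H)$. Let $\underline I$ be the first $k$ columns of $I_{k+1}$. The number $|\det[e_1,H]|=\prod_j|h_{j+1,j}|$ is the modulus of the minor formed by the last $k$ rows of $H-\underline I$, so it is at most $\operatorname{vol}(H-\underline I)$. Taking volumes in

$$V_{k+1}(H-\underline I)=(I-B^{-1})V_{k+1}H$$

gives $\operatorname{vol}(H-\underline I)\le\kappa(V_{k+1})\,\Pi\operatorname{vol}(H)$. ∎

For $B=AM^{-1}$ we have $I-B^{-1}=(A-M)A^{-1}$, whose $j$th largest singular value is at most $\eta/\sigma_j$. In exact arithmetic, right-preconditioned GMRES started from zero therefore satisfies

$$\|b-Ax_k\|\le\|b\|\prod_{j=1}^k\frac{\eta}{\sigma_j}.\tag{3.1}$$

It finds the exact solution at breakdown, which occurs by step $n$. A singular $M$ can first be perturbed slightly, because the inequality in (1.1) is strict. Hence $T(\eta,\epsilon)\le K(\eta,\epsilon)$.

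We now turn to left preconditioning with rounding errors, as in GMRES-IR5.

**Theorem 3.2.** *Let $(A,M,b)$ be admissible with $M$ nonsingular, and let $\widetilde A=M^{-1}A$. Suppose that the computed Arnoldi basis and Hessenberg matrix at a step $k<n$ satisfy*

$$\widetilde A\widehat V_k+F=\widehat V_{k+1}\widehat H,\qquad\|F\|\le\delta\|\widetilde A\|,\qquad\delta\kappa(\widetilde A)\le\tfrac14,\tag{3.2}$$

*and that the singular values of $\widehat V_{k+1}$ lie in $[\frac12,2]$. Then*

$$\min_y\|e_1-\widehat Hy\|\le4\prod_{j=1}^k\frac{\widehat\eta}{\sigma_j},\qquad\widehat\eta=2\eta+4\delta\|M\|\|\widetilde A\|.$$

*Proof.* Put $G=F\widehat V_k^+$ and $\widehat A=A+MG=A(I+\widetilde A^{-1}G)$. Since $\|G\|\le2\delta\|\widetilde A\|$, we have $\|\widetilde A^{-1}G\|\le\frac12$. Thus $s_j(\widehat A)\ge\sigma_j/2$ and $\|\widehat A-M\|\le\widehat\eta/2$. The matrix $B=M^{-1}\widehat A$ satisfies $B\widehat V_k=\widehat V_{k+1}\widehat H$ and $I-B^{-1}=\widehat A^{-1}(\widehat A-M)$. Apply Lemma 3.1. ∎

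Under the assumptions and first order approximations of [1, sec. 3.2], the inner solver of GMRES-IR5 has $\delta$ equal to $u_g+u_p\kappa(A)$ times a factor depending on the dimension and the growth factor. The last condition in (3.2) is then the convergence condition [1, Eq. (3.19)]. Moreover, modified Gram–Schmidt GMRES has produced a backward stable solution by the step at which the condition number of its normalized basis first exceeds $4/3$; see [13, secs. 6 and 8] and [1, Thm. 3.1].

In that setting, each inner solve either meets a tolerance $\tau$ on the relative Arnoldi residual or reaches its limiting backward error within $K(\widehat\eta,\tau/4)$ steps. If $\delta\|\widetilde A\|=O(u_f)$, then $\widehat\eta$ is still of order $u_f\|A\|$.

## 4. A lower bound for all refinement algorithms

**Theorem 4.1.** *There are absolute constants $C_0$ and $C_1$ with the following property. For any profile and any $\eta$ and $\epsilon$, let $K=K(\eta,\epsilon)$ and $q=C_1K^6$. Let $r$ be the number of indices $j$ with $\sigma_j\le\eta/(C_0K^5)$. If $q\epsilon\le1$, then*

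$$T(\eta,\epsilon)\ \ge\ \max\{r,\ K(\eta/q,q\epsilon)-r-4\}\ \ge\ \tfrac12K(\eta/q,q\epsilon)-2.\tag{4.1}$$

*The bound already holds for one fixed pair $(M,b)$ and for matrices with $\sigma_j\le s_j(A)\le q\sigma_j$ for all $j$.*

We construct a random system in section 4.1 and describe in section 4.2 what an algorithm knows about it. Section 4.3 shows that each product has a sizable component in a new direction. Section 4.4 deduces that a rank-one part of a Schur complement stays undetermined for many steps. Section 4.5 turns this into a bound on the residual. We do not try to optimize the constants.

### 4.1. A random system with a prescribed Schur complement

Put $q_0=2\cdot10^{16}n^5$, and let $r$ be the number of $j$ with $\sigma_j\le\eta/q_0$. At the end of the proof we reduce to the case $n=K$, where this agrees with the $r$ of Theorem 4.1.

We partition matrices into blocks of sizes $r$ and $n-r$, either of which may be empty, and write $x^{(1)},x^{(2)}$ for the block rows of $x$. Define

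$$D=\operatorname{diag}(d_j),\quad d_j=200n\sigma_j\quad(j\le r),\qquad\Lambda=\operatorname{diag}(\lambda_i),\quad\lambda_i=\max\{2\sigma_{r+i},\eta\}\quad(i\le n-r),$$

and take $M=\operatorname{diag}(0,\Lambda)$ and $b=e_1$. We draw three independent random matrices.

- $\bar E$ is $n\times n$ with zero $(1,1)$ block. Its density $\phi$ is proportional to $\exp(-512n\|\bar E\|_F^2/\eta^2)\,\chi(\|\bar E\|)$, where $\chi$ is $1$ on $[0,\eta/8]$, is $0$ on $[\eta/4,\infty)$, and is linear in between.
- $W$ is $r\times r$ symmetric positive definite, with density proportional to $e^{-\operatorname{tr}W}$. This is a Wishart distribution.
- $N$ is uniform on the $r\times r$ skew-symmetric matrices of norm at most $d_1/q_0$.

Let $A$ agree with $M+\bar E$ outside its $(1,1)$ block, and choose that block so that

$$S:=A_{11}-A_{12}A_{22}^{-1}A_{21}=D^{1/2}WD^{1/2}+N.$$

The map $(\bar E,W,N)\mapsto A$ is injective with constant Jacobian. Hence $A$ has a density $\pi$ proportional to the product of the three densities, and we may regard $\bar E$, $W$, and $N$ as functions of $A$. The matrices $A$ and $A^T$ have the same distribution.

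We will use

$$R=I+M^+\bar E=\begin{bmatrix}I&0\\ \Lambda^{-1}A_{21}&\Lambda^{-1}A_{22}\end{bmatrix},\qquad Y=\begin{bmatrix}I\\-A_{22}^{-1}A_{21}\end{bmatrix},$$

and the corresponding matrices $R'$ and $Y'$ for $A^T$. We have $\|R-I\|\le\frac14$ and $\|R'-I\|\le\frac14$. Writing $\partial_\Delta$ for the derivative as $A$ moves in the direction $\Delta$, we also have

$$AY=\begin{bmatrix}S\\0\end{bmatrix},\qquad RY=\begin{bmatrix}I\\0\end{bmatrix},\qquad\partial_\Delta S=Y'^T\Delta Y.\tag{4.2}$$

Let $\Gamma=\nabla\log\phi(\bar E)$, a matrix with zero $(1,1)$ block. We claim that

$$\mathbb E\|\Gamma\|\le272\,n/\eta.\tag{4.3}$$

An $n\times n$ standard Gaussian matrix has expected norm at most $2\sqrt n$ [16, Thm. 5.32], and by Jensen's inequality this remains true when a block is set to zero. Without the factor $\chi$ we would therefore have $\mathbb E\|\bar E\|\le\eta/16$, and so $\mathbb E\chi(\|\bar E\|)\ge\frac12$. It follows that $\chi$, whose Lipschitz constant is $8/\eta$, contributes at most $16/\eta$ to (4.3). The Gaussian factor contributes at most $(1024n/\eta^2)(\eta/4)=256n/\eta$.

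We also need the following properties of $W$, for $r\ge1$. Shifting the density by $xI$ and by $xe_1e_1^T$ gives

$$\Pr(s_1(W)>x)=e^{-rx},\qquad\Pr\big(1/e_1^TW^{-1}e_1>x\big)=e^{-x}.\tag{4.4}$$

Scaling gives $\mathbb E\operatorname{tr}W=r(r+1)/2$. By orthogonal invariance, the unit eigenvector $w$ belonging to $s_1(W)$ is uniform up to sign and independent of $s_1(W)$. In particular, $\Pr(|e_1^Tw|\le x)\le x\sqrt r$.

**Lemma 4.2.** *Let $\mathcal G$ be the event that $\|W^{-1}\|\le100n$ and $\|W\|\le100n^2$. Then $\Pr(\mathcal G)\ge0.98$. On $\mathcal G$ we have $\|A-M\|\le\eta$ and $\sigma_j\le s_j(A)\le2q_0\sigma_j$ for all $j$.*

*Proof.* The probability bound follows from (4.4) and Markov's inequality. Assume that $\mathcal G$ holds. A unit vector $x$ supported on coordinates $j,\dots,r$ satisfies $\|Sx\|\ge x^TSx\ge d_j/(100n)$, so $s_j(S)\ge2\sigma_j$. Also $s_j(S)\le\|W\|d_j+\|N\|\le101n^2d_j$. Hence $\|S\|\le\eta/2$, and the $j$th singular value of $\operatorname{diag}(S,\Lambda)$ lies in $[2\sigma_j,q_0\sigma_j]$.

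Since $\|A_{22}^{-1}\Lambda\|\le\frac43$, we have $\|A_{12}A_{22}^{-1}\|\le\frac13$. The factorization

$$A=\begin{bmatrix}I&A_{12}A_{22}^{-1}\\0&I\end{bmatrix}\begin{bmatrix}S&0\\0&\Lambda\end{bmatrix}R$$

shows that the singular values of $A$ are between $\frac12$ and $\frac53$ times those of $\operatorname{diag}(S,\Lambda)$. Finally,

$$\|A-M\|\le\|\bar E\|+\|S\|+\|A_{12}A_{22}^{-1}A_{21}\|\le\eta/4+\eta/2+\eta/12.\qquad∎$$

### 4.2. Conditioning on the computed products

Fix a deterministic algorithm that uses at most $n$ products. We distinguish two kinds of product, those with $A$ and those with $A^T$. By linearity, and by adding products if necessary, we may assume that each vector is a unit vector orthogonal to the earlier vectors of the same kind.

Let $\mathcal T$ be the *transcript*, that is, the list of vectors and results, after a fixed number of products. Let $V$ and $V'$ contain as columns the vectors multiplied by $A$ and by $A^T$. The matrices that give the same transcript form the affine space

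$$\mathcal A=A+\mathcal L,\qquad\mathcal L=\{\Delta:\ \Delta V=0,\ \Delta^TV'=0\}.$$

Conditional on $\mathcal T$, the matrix $A$ has a density on $\mathcal A$ proportional to $\pi$. Indeed, if $A$ were standard Gaussian, induction on the number of products would show that its component in $\mathcal L$ is conditionally standard Gaussian. The claim follows from Bayes' formula applied to the ratio of $\pi$ to the Gaussian density.

**Lemma 4.3.** *Let $\xi:\mathcal A\to\mathcal L$ be a vector field that is a polynomial of degree at most two in $\bar E$, and let $\psi:\mathcal A\to[-1,1]$ be Borel and Lipschitz along the flow of $\xi$. Both may depend on $\mathcal T$, with uniformly bounded coefficients and Lipschitz constant. Suppose that along the flow $N$ is constant and $W$ has constant velocity $\dot W$. If $\dot W\ne0$, suppose also that $\psi=0$ wherever $W$ is not positive definite. Then, with the divergence taken in $\mathcal A$,*

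$$\mathbb E\big[\partial_\xi\psi-\psi\operatorname{tr}\dot W\big]=-\mathbb E\big[\psi\,(\langle\Gamma,\xi\rangle+\operatorname{div}\xi)\big].\tag{4.5}$$

*Proof.* The function $\psi\pi$ is Lipschitz along the flow, because the only discontinuity of $\pi$ that the flow can cross is where $W$ becomes singular, and $\psi$ vanishes there. Change variables in $\int_{\mathcal A}\psi\pi$ by the flow at time $t$, and differentiate at $t=0$. Dominated convergence applies because $\phi$ is Lipschitz with bounded support and $\pi$ decays exponentially in $W$. We obtain

$$\int_{\mathcal A}\big(\partial_\xi(\psi\pi)+\psi\pi\operatorname{div}\xi\big)=0.$$

Now substitute $\partial_\xi\log\pi=\langle\Gamma,\xi\rangle-\operatorname{tr}\dot W$, normalize, and average over $\mathcal T$. ∎

To compute divergences, note that if $c^TV=0$, then $\Delta\mapsto\Delta hc^T$ maps $\mathcal L$ into itself with trace $(n-\operatorname{rank}V')\,c^Th$. The analogous statement holds for multiplication on the left.

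### 4.3. The new component of each product

Let $f_i=\Lambda^{-1}(Av)^{(2)}$ if the $i$th product is $Av$, and $f_i=\Lambda^{-1}(A^Tv)^{(2)}$ if it is $A^Tv$. Let $\delta_i$ be the distance from $f_i$ to the span of $\Lambda^{-1}b^{(2)}$ and the earlier $f_j$ of the same kind. Since $f_i$ is a block of $Rv$ or $R'v$, we have $\delta_i\le\frac54$.

For an integer $m\ge2$ and for $i\le n-r-m$, define

$$\theta_i=\frac{m\eta}{2\cdot10^5\,n\lambda_{i+m}}.\tag{4.6}$$

**Lemma 4.4.** *For any fixed set $\mathcal I$ of indices $i\le n-r-m$, with probability at least $0.99$ we have $\prod_{i\in\mathcal I}(\delta_i/2)\ge\prod_{i\in\mathcal I}\theta_i$.*

*Proof.* We first bound $\mathbb E[1/\delta_i]$. Let $\mathcal T$ be the transcript after $i-1$ products. We describe the construction when the next product is $Av$; otherwise it is transposed.

Choose $H\in\mathbb R^{(n-r)\times m}$ with orthonormal columns supported on the first $i+m$ coordinates, and put $\bar H=\left[\begin{smallmatrix}0\\H\end{smallmatrix}\right]$. We require that $V'^TA\bar H=0$ and that the columns of $H$ be orthogonal to the span in the definition of $\delta_i$. These are at most $i$ linear conditions, all determined by $\mathcal T$, so such an $H$ exists. With $\zeta=H^Tf_i$ we have $\delta_i\ge\|\zeta\|$.

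The fields $\xi_l=A\bar He_lv^T$, $l=1,\dots,m$, take values in $\mathcal L$. They leave $S$ constant by (4.2), because $Y'^TA\bar H=[S,0]\bar H=0$. They move $\zeta$ according to

$$\partial_{\xi_l}\zeta=Je_l,\qquad J=H^T\Lambda^{-1}A_{22}H,\qquad\|J-I\|\le\tfrac14.$$

For $t>0$ let $\psi=\zeta/(\|\zeta\|^2+t)^{1/2}$. Its Jacobian $P$ with respect to $\zeta$ is positive semidefinite, and

$$\sum_l\partial_{\xi_l}\psi_l=\operatorname{tr}(PJ)\ge\tfrac34\operatorname{tr}P\ge\frac{3(m-1)}{4(\|\zeta\|^2+t)^{1/2}}.$$

On the other hand, $\|A\bar H\|\le\frac54\lambda_{i+m}$, so

$$\Big|\sum_l\psi_l\big(\langle\Gamma,\xi_l\rangle+\operatorname{div}\xi_l\big)\Big|\le|(A\bar H\psi)^T\Gamma v|+n|v^T\bar H\psi|\le\tfrac54\lambda_{i+m}\|\Gamma\|+n.$$

Sum (4.5) over $l$, use (4.3), and let $t\to0$. This gives

$$\mathbb E[1/\delta_i]\le\frac{4\cdot341\,n\lambda_{i+m}}{3(m-1)\eta}\le\frac{10^3n\lambda_{i+m}}{m\eta}.$$

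Thus $\mathbb E[2\theta_i/\delta_i]\le0.01$. The geometric mean of $2\theta_i/\delta_i$ over $i\in\mathcal I$ is at most the arithmetic mean, so Markov's inequality completes the proof. ∎

### 4.4. An undetermined direction in the Schur complement

In this subsection $r\ge1$. The matrices $RV$ and $R'V'$ are determined by the transcript. Indeed, the block rows of $RV$ are $V^{(1)}$ and the matrix $F$ whose columns are the $f_i$ from products with $A$, and similarly for $R'V'$.

We call a unit vector $p\in\mathbb R^r$ *$\omega$-free* if there are $\gamma,\gamma'\in\mathbb R^n$ such that

$$\gamma^{(1)}=\gamma'^{(1)}=D^{1/2}p,\qquad\gamma^TRV=0,\qquad\gamma'^TR'V'=0,\qquad\|\gamma\|\|\gamma'\|\le\omega.\tag{4.7}$$

As we will see, this allows $W$ to move with velocity $pp^T$ while $A$ moves with speed $O(\omega)$ and the transcript stays fixed.

**Lemma 4.5.** *Consider the transcript after $l$ products.*

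(a) *If $l<r$, there is a $d_r$-free vector.*

(b) *If $\delta_1,\dots,\delta_l>0$, there is an $\omega$-free vector with $\omega^r=\det D\prod_{i\le l}(2/\delta_i)$.*

*Proof.* For (a), choose $p$ so that $y=D^{1/2}p$ is orthogonal to the $l$ columns of $V^{(1)}$ and $V'^{(1)}$, and take $\gamma=\gamma'=\left[\begin{smallmatrix}y\\0\end{smallmatrix}\right]$.

For (b), let $\mathcal I$ index the products with $A$. Then $\operatorname{vol}(F)\ge\prod_{i\in\mathcal I}\delta_i>0$. For any $p$, the vector

$$\gamma=\begin{bmatrix}y\\-F(F^TF)^{-1}V^{(1)T}y\end{bmatrix},\qquad y=D^{1/2}p,$$

satisfies $\gamma^TRV=0$ and $\|\gamma\|^2=p^TGp$, where

$$G=D^{1/2}\big(I+V^{(1)}(F^TF)^{-1}V^{(1)T}\big)D^{1/2}.$$

By Sylvester's determinant identity and $\|R\|\le2$,

$$\det G=\det D\,\frac{\operatorname{vol}(RV)^2}{\operatorname{vol}(F)^2}\le\det D\prod_{i\in\mathcal I}(2/\delta_i)^2.$$

Define $\gamma'$ and $G'$ in the same way from the products with $A^T$. Then $\det G\det G'\le\omega^{2r}$.

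Choose a nonsingular matrix $P$ with unit columns $p_j$ such that $P^TGP$ and $P^TG'P$ are both diagonal. Since $|\det P|\le1$,

$$\prod_{j=1}^r(p_j^TGp_j)(p_j^TG'p_j)=(\det P)^4\det G\det G'\le\omega^{2r}.$$

Hence one of the $p_j$ is $\omega$-free. ∎

The next lemma shows that one sufficiently free vector prevents the algorithm from estimating an entry of $W^{-1}$, however that vector depends on the algorithm's choices. Put

$$\omega_0=200n\eta/q_0,\qquad\alpha=10^{-8}n^{-3}.$$

**Lemma 4.6.** *Let $\mathcal B$ be an event determined by $\mathcal T$ on which there is an $\omega_0$-free vector. For any real function $\widehat w$ of $\mathcal T$,*

$$\Pr\big(\mathcal B\ \text{and}\ |e_1^TW^{-1}e_1-\widehat w|\le\alpha/200\big)\le0.03.$$

*Proof.* On $\mathcal B$ choose $p,\gamma,\gamma'$ satisfying (4.7), as measurable functions of $\mathcal T$. Let

$$\xi=ac^T,\qquad a=R'^T\gamma',\qquad c=R^T\gamma.$$

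This field takes values in $\mathcal L$. By (4.2), $\partial_\xi S=D^{1/2}pp^TD^{1/2}$, so $N$ is constant and $\dot W=pp^T$. The derivative of $\xi$ is $\Delta\mapsto\Delta M^+\gamma'c^T+a\gamma^TM^+\Delta$, whence $|\operatorname{div}\xi|\le\frac52n\omega_0/\eta$. Also $\|a\|\|c\|\le\frac{25}{16}\omega_0$. By (4.3),

$$\mathbb E\big[1_{\mathcal B}\,|\langle\Gamma,\xi\rangle+\operatorname{div}\xi|\big]\le430\,n\omega_0/\eta\le\beta:=10^{-3}\alpha.\tag{4.8}$$

We now introduce a coordinate along the flow. Put

$$t=\frac1{p^TW^{-1}p},\qquad W_0=W-tpp^T,\qquad z=tW^{-1}p.$$

Then $W_0$ is positive semidefinite, $z$ spans its null space, and $p^Tz=1$. Along the flow $W_0$ and $z$ are constant, $t$ has unit speed, and $W$ is positive definite exactly when $t>0$. Since $dW^{-1}/dt=-zz^T/t^2$,

$$e_1^TW^{-1}e_1=w_0+z_1^2/t,\tag{4.9}$$

where $z_1=e_1^Tz$ and $w_0$ depend only on $(\mathcal T,W_0)$.

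The variable $t$ is almost an independent standard exponential variable. We show this by Stein's method; see, for example, [7]. Let $g(\mathcal T,W_0,t)$ take values in $[0,1]$, and let $\bar g=\int_0^\infty g\,e^{-t}dt$. Suppressing the first two arguments, define

$$\psi=e^t\int_0^t(g(s)-\bar g)e^{-s}ds=-e^t\int_t^\infty(g(s)-\bar g)e^{-s}ds.$$

Then $|\psi|\le1$, $\psi$ vanishes at $t=0$, and $\partial_\xi\psi-\psi=g-\bar g$. Set $\psi=0$ outside $\mathcal B$ and wherever $W$ is not positive definite. Lemma 4.3 and (4.8) give

$$\big|\mathbb E[1_{\mathcal B}(g-\bar g)]\big|\le\beta.\tag{4.10}$$

Next we show that $z_1$ is rarely small. Let $\mathcal S=\mathcal B\cap\{z_1^2\le\alpha,\ w_0\le100\}$. By (4.10),

$$\Pr(\mathcal S\ \text{and}\ \alpha\le t\le2\alpha)\ge\tfrac12\alpha\Pr(\mathcal S)-\beta.$$

On the event on the left, $s_1(W)\le t\le2\alpha$, and $e_1^TW^{-1}e_1\le101$ by (4.9). The eigenvector $w$ belonging to $s_1(W)$ therefore satisfies $(e_1^Tw)^2\le202\alpha$. By the properties of $W$ in section 4.1, this has probability at most $2\alpha n\sqrt{202\alpha n}\le0.003\alpha$. It follows that $\Pr(\mathcal S)\le0.008$.

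By (4.4) and (4.9), $\Pr(\mathcal B\ \text{and}\ w_0>100)\le0.01$. On the remaining part of $\mathcal B$ we have $z_1^2>\alpha$. There the inequality $|e_1^TW^{-1}e_1-\widehat w|\le\alpha/200$ confines $1/t$ to an interval of length at most $0.01$, determined by $(\mathcal T,W_0)$. The reciprocal of a standard exponential variable has density $x^{-2}e^{-1/x}\le1$, so by (4.10) this case has probability at most $0.01+\beta$. The three contributions sum to less than $0.03$. ∎

### 4.5. Lower bounds on the residual

**Proposition 4.7.** *Let a deterministic algorithm use $k$ products on the system of section 4.1 and return $x$. In each of the following cases, with probability at least $0.9$, both $\mathcal G$ and the stated bound hold.*

(a) *If $k<r$, then $\|b-Ax\|\ge1/q_0$.*

(b) *If $m\ge2$, $0\le l\le k+1\le n-r-m$, and $\prod_{i\le l}\theta_i\ge\prod_{j\le r}(q_0\sigma_j/\eta)$, then*

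$$\|b-Ax\|\ge\frac1{q_0}\prod_{i=l+1}^{k+1}\theta_i.$$

*Proof.* Let $\Omega=\operatorname{diag}(\eta^{-1}I_r,\Lambda^{-1})$. On $\mathcal G$ we have $\|\Omega A\|\le2$.

Suppose first that $r\ge1$, so that $\|\Omega\|=1/\eta$. We show that a small residual yields an estimate of $e_1^TW^{-1}e_1$. Write $S=D^{1/2}\widetilde WD^{1/2}$. Then $\widetilde W-W$ is skew-symmetric with norm at most $1/q_0$. On $\mathcal G$ it follows that $\|\widetilde W^{-1}\|\le100n$, and so

$$\|S^{-1}\|\le100n/d_1,\qquad|d_1e_1^TS^{-1}e_1-e_1^TW^{-1}e_1|\le10^4n^2/q_0.$$

The first block row of $A^{-1}\Omega^{-1}$ is $S^{-1}[\eta I,\,-A_{12}A_{22}^{-1}\Lambda]$, which has norm at most $200n\eta/d_1$. For any vector $y$ we have $e_1^TS^{-1}e_1-e_1^Ty=e_1^TA^{-1}(b-Ay)$. Hence, on $\mathcal G$,

$$\eta\|\Omega(b-Ay)\|\le\frac1{q_0}\quad\Longrightarrow\quad|e_1^TW^{-1}e_1-d_1e_1^Ty|\le\frac{200n+10^4n^2}{q_0}\le\frac{\alpha}{200}.\tag{4.11}$$

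Since $d_r\le\omega_0$, part (a) follows from Lemma 4.5(a), Lemma 4.6, and (4.11) with $y=x$.

For (b), add one product with $A$ so that $x\in\operatorname{range}(V)$. Let $\rho_i$ be the minimum of $\|\Omega(b-Ay)\|/\|\Omega\|$ over $y\in\operatorname{range}(V)$ after $i$ products. Then $\|b-Ax\|\ge\rho_{k+1}$.

We first show that $\rho_l\ge1/q_0$ with high probability. If $r=0$, the hypothesis forces $l=0$, and $\rho_0=1$. If $r\ge1$, let $\mathcal B$ be the event of Lemma 4.4 for $\mathcal I=\{1,\dots,l\}$. On $\mathcal B$,

$$\det D\prod_{i\le l}\frac2{\delta_i}\le\prod_{j\le r}\frac{d_j\eta}{q_0\sigma_j}=\omega_0^r,$$

so Lemma 4.5(b) provides an $\omega_0$-free vector. The minimizer defining $\rho_l$ is determined by the transcript after $l$ products. By Lemma 4.6 and (4.11), the event $\mathcal G\cap\{\rho_l\ge1/q_0\}$ has probability at least $1-0.02-0.01-0.03$.

It remains to bound the decrease in each later step. Suppose that the $i$th product is $Av$. Put $g=\Omega Av$, and let $\mathcal W$ be the range of $\Omega AV$ before this product. Computing a volume in two orders gives

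$$\operatorname{dist}(\Omega b,\mathcal W+\mathbb Rg)\operatorname{dist}(g,\mathcal W)=\operatorname{dist}(\Omega b,\mathcal W)\operatorname{dist}(g,\mathcal W+\mathbb R\Omega b).$$

The last distance is at least $\delta_i$, as one sees by projecting onto the second block. On $\mathcal G$ we have $\|g\|\le2$, and therefore $\rho_i\ge\rho_{i-1}\delta_i/2$. For a product with $A^T$ this inequality also holds, because $\rho_i=\rho_{i-1}$ and $\delta_i\le2$. Lemma 4.4 with $\mathcal I=\{l+1,\dots,k+1\}$ completes the proof. ∎

By averaging over the seed, Proposition 4.7 also holds for randomized algorithms. An algorithm that succeeds with probability $2/3$ on every matrix arising on $\mathcal G$ must therefore have $\epsilon$ at least as large as the stated bounds.

*Proof of Theorem 4.1.* Take $C_0=2\cdot10^{16}$ and $C_1=10^5C_0$.

We may assume that $n=K$. Truncating the profile to its first $K$ entries changes none of $K$, $r$, and $K(\eta/q,q\epsilon)$, since the last two are at most $K$. A triple for the truncated profile extends to one for the full profile by appending the diagonal block $\operatorname{diag}(\sigma_{K+1},\dots,\sigma_n)$ to $A$ and $M$, and zeros to $b$. A product with the extended matrix costs one product with the original one, and discarding the added coordinates does not increase the residual. With $n=K$ we have $q=10^5nq_0$, and so $q_0\epsilon<1$.

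Suppose that an algorithm succeeds with $k$ products. Proposition 4.7(a) gives $k\ge r$. We must also show that $K(\eta/q,q\epsilon)\le r+k+4$, and for this we may assume that $r+k+4\le n$.

Put $\mu_j=\eta/(q\sigma_j)$. This sequence is nonincreasing, and $\mu_j<1$ for $j>r$. Take $m=2$. Since $\lambda_{i+2}\le q_0\sigma_{r+i+2}$, definition (4.6) gives $\theta_i\ge\mu_{r+i+2}$. Let

$$Q=\prod_{j\le r}\frac{\eta}{q_0\sigma_j}\ge\max\{1,\ \mu_1\cdots\mu_r\},$$

and let $l$ be the largest integer in $[0,k+1]$ with $Q\prod_{i\le l}\mu_{r+i+2}\ge1$. Proposition 4.7(b) gives

$$q_0\epsilon\ge\prod_{i=l+1}^{k+1}\mu_{r+i+2}.$$

As $q_0\epsilon<1$, we have $l\le k$, and hence $Q\prod_{i\le l+1}\mu_{r+i+2}<1$. Therefore

$$q\epsilon>q_0\epsilon\ge\prod_{i=l+2}^{k+2}\mu_{r+i+2}>Q\prod_{i=1}^{k+2}\mu_{r+i+2}\ge\prod_{j=1}^{r+k+4}\mu_j.$$

This proves that $K(\eta/q,q\epsilon)\le r+k+4$. The second inequality in (4.1) follows by averaging the two bounds, and the last assertion of the theorem follows from Lemma 4.2. ∎

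## 5. Discussion on the complexity of refinement

### 5.1. Particular singular value distributions

Table 5.1 evaluates (1.1) for three profiles. The first row is the familiar count for classical refinement. The other two have the same condition number but very different costs. For a geometric profile with $\kappa\ge(C_1n^6/u_f)^2$ and $\epsilon\le1/(C_1n^6)$, Theorem 4.1 shows that every refinement algorithm needs at least $n/2-2$ products in the worst case.

**Table 5.1.** *Values of $K$ for $\eta=u_f<1$, to be capped at $n$. In the first two rows $K$ is the least integer exceeding the expression shown.*

| Profile | $K(u_f,\epsilon)$ |
|---|---|
| All $\sigma_j=1/\kappa$, with $\kappa u_f<1$ | $\log(1/\epsilon)/\log(1/(\kappa u_f))$ |
| $r$ values $1/\kappa$ and the others $1$, with $\kappa u_f\ge1$ | $(r\log\kappa+\log(1/\epsilon))/\log(1/u_f)$ |
| Geometric from $1/\kappa$ to $1$, with $\kappa u_f\ge1$ | at least $1+2(n-1)\log(\kappa u_f)/\log\kappa$ |

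For the second profile the factor $q$ disappears in the limit $u_f\to0$.

**Corollary 5.1.** *Fix $r\ge1$, $a>1$, $c>0$, and $n>ra+c$. Let $\sigma_j=u_f^a$ for $j\le r$ and $\sigma_j=1$ otherwise. For all sufficiently small $u_f$,*

$$\max\{r,\ r(a-1)+c-4\}\le T(u_f,u_f^c)\le ra+c+1.$$

*Proof.* Here $K=\lfloor ra+c\rfloor+1$, so $q$ does not depend on $u_f$. For small $u_f$, the number $r$ agrees with that in Theorem 4.1, and $K(u_f/q,qu_f^c)\ge ra+c$. ∎

Thus the ratio of the two bounds tends to $1$ as $a$ grows.

### 5.2. Sharpness of the lower bound

**Proposition 5.2.** *In (1.2), the factor $\frac12$ cannot be replaced by a larger constant, and $q$ cannot be replaced by $K^{1/2}$.*

*Proof.* Take the profile of Corollary 5.1 with $1<a<2$. Let $V$ contain the right singular vectors of $M$ for its $r$ smallest singular values, and let $V_\perp$ contain the others. Compute $AV$, and let $P$ be an orthonormal basis for the orthogonal complement of its range. The matrix $A_\perp=P^TAV_\perp$ has inverse $V_\perp^TA^{-1}P$. Since $s_{r+1}(M)\ge1-u_f$, for $u_f\le\frac12$ we have

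$$u_f\|A_\perp^{-1}\|\le\frac{u_f\|MA^{-1}\|}{1-u_f}\le\frac{u_f(1+u_f^{1-a})}{1-u_f}\le4u_f^{2-a}.$$

Apply GMRES to $A_\perp y=P^Tb$ with the approximation $P^TMV_\perp$. For small $u_f$, (3.1) shows that $\lfloor c/(2-a)\rfloor+1$ steps reach relative residual $u_f^c$. The component of $b-AV_\perp y$ in the range of $AV$ can be removed without further products. Hence $T\le r+c/(2-a)+1$, whereas $K(u_f/q,qu_f^c)\ge ra$. Taking $a$ close to $2$ and then $r$ large proves the first claim.

For the second, let all $\sigma_j=\eta/\sqrt n$ and $\epsilon=1/n$. With $q=\sqrt n$, both values of $K$ in (1.2) equal $n$. Let $\widetilde M$ be obtained from $M$ by raising its singular values below $\eta$ to $\eta$. Then $\|A\widetilde M^{-1}\|\le2$ and $\|\widetilde MA^{-1}\|\le1+2\sqrt n$. The conjugate gradient method on the normal equations for $A\widetilde M^{-1}$ therefore needs only $O(\sqrt n\log n)$ products. ∎

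### 5.3. Matrices rounded to low precision

A rounded copy of $A$ could be more informative than an arbitrary nearby matrix. The next result shows that, in the worst case, the difference amounts to at most a polynomial factor in $\eta$. Let $\mathrm{fl}$ denote entrywise rounding to nearest in a binary format with unit roundoff $u_f$ and unbounded exponent range.

**Corollary 5.3.** *Let $n\ge3$, $\sigma_n=1$, and $\eta=u_f/(20n^4)$, and assume the hypothesis $q\epsilon\le1$ of Theorem 4.1. The lower bound (4.1) holds for algorithms that receive $\mathrm{fl}(A)$ in place of $M$ and must succeed on all systems with $\sigma_j\le s_j(A)\le q\sigma_j$.*

*Proof.* Let $M$ be the fixed matrix of Theorem 4.1, and put $\nu=\|M\|\ge\frac12$. Choose an orthogonal $Q$ such that every column of $MQ$ has norm at least $\nu/\sqrt n$. For this it suffices that $Q^T$ map a leading right singular vector of $M$ to a vector with equal entries. If $P$ is a Haar orthogonal matrix, each entry of $PMQ$ lies in $[-\nu,\nu]$ and has density at most $n/(2\nu)$.

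An entry has modulus at most $\nu/(2n^3)$ with probability at most $0.5/n^2$. The interval $[\nu/(4n^3),2\nu]$ meets at most $4n$ intervals $[2^j,2^{j+1})$, each containing $1/(2u_f)$ midpoints of adjacent floating-point numbers. The modulus of an entry is within $\eta$ of one of these midpoints with probability at most

$$\frac n{2\nu}\cdot2\eta\cdot\frac{4n}{u_f}\le\frac{0.4}{n^2}.$$

Hence for some $P$ neither event occurs for any entry. For this $P$ we have $\mathrm{fl}(PAQ)=\mathrm{fl}(PMQ)$ whenever $\|A-M\|\le\eta$. An algorithm for $(PAQ)y=Pb$ that receives the rounded matrix can therefore be simulated from $M$, with the same number of products. ∎

This covers every preconditioner computed from $\mathrm{fl}(A)$, including LU factors obtained with any pivoting strategy.

### 5.4. Small eigenvalues without a preconditioner

Choosing $m$ proportional to $n$ in (4.6) removes the dependence of $\theta_i$ on the dimension. This gives a tight bound for unpreconditioned solvers.

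**Corollary 5.4.** *There is an absolute constant $C$ such that the following holds for $r\ge1$, $\kappa\ge Cr^{21}$, and $n\ge r\log\kappa$. Consider symmetric matrices of order $n$ with spectrum in $[1/\kappa,9]$ and at most $r$ eigenvalues below $1$. The best randomized algorithm needs $\Theta(r\log\kappa)$ products in the worst case to reach relative residual $1/\kappa$ with probability $2/3$.*

*Proof.* The upper bound is the classical argument of [2]. The residual polynomial $(1-x/9)^l\prod_{\lambda<1}(1-x/\lambda)$, with the product over the eigenvalues below $1$, has modulus at most $(8/9)^l(9\kappa)^r$ on the spectrum.

For the lower bound, let $l=\lfloor r\log\kappa/60\rfloor$ and $m=r+l$. Use the construction of section 4.1 in dimension $2m$, with $\eta=1$, $\sigma_j=\kappa^{-1/2}$ for $j\le r$, and $\sigma_j=1$ otherwise. For large $C$ we have $l\ge1$, $2m\le n$, and $q_0\le\kappa^{1/4}$. Since $\theta_i=1/(8\cdot10^5)\ge e^{-15}$,

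$$\prod_{i\le l}\theta_i\ge\kappa^{-r/4}\ge\prod_{j\le r}q_0\sigma_j.$$

By Proposition 4.7(b), $l-1$ products do not suffice to reach residual $1/\kappa$.

On $\mathcal G$ we have $\|A\|\le3$, so $AA^T$, extended by an identity block, belongs to the stated class. Solving $AA^Ty=b$ with $k$ products and setting $x=A^Ty$ takes $2k+1$ products with $A$ and $A^T$ and gives the same residual. Thus $2k+1\ge l$. ∎

## 6. Conclusions

The convergence conditions for GMRES-based refinement are expressed through $\kappa(A)$, but its cost is governed by products of the smallest singular values of $A$. We have shown that this cost belongs to the problem. For every profile, and for tolerances below an inverse polynomial in the iteration count, the GMRES bound (1.1) is optimal in the worst case among methods that access $A$ through products, up to a factor two, two products, and polynomial factors in $\eta$ and $\epsilon$. The factor two is attained, by a deflation method, as $\kappa$ approaches $u_f^{-2}$ from below.

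The constants in our proof are large, so the lower bound describes how the cost scales and gives no numerical guarantee for a particular format such as fp16. We do not know the best exponent in $q$, or the exact leading constant between $\frac12$ and $1$ for a general profile.
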